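# LAZY DEEP RELU NETWORKS CAN NEED EXPONENTIAL WIDTH TO FOLLOW THEIR KERNEL LIMIT: A SHARP LEARNING RATE THRESHOLD FOR LOGISTIC LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent analysis shows that polynomial width keeps a deep ReLU network near its initialization at every constant learning rate $\eta$. We ask whether such a network also follows gradient descent on its infinite-width tangent kernel. We keep the setting of that analysis: logistic loss, paired Gaussian initialization, and a fixed output layer. For $\eta\le 8$, the answer is yes at a width polynomial in the sample size, depth, training budget and inverse input separation. For every fixed $\eta>8$, the worst-case width is $\exp(\Theta(\gamma^{-2}))$ up to those polynomial factors, where $\gamma$ is the kernel margin. This holds although the tangent kernel stays nearly constant. On balanced equiangular samples we determine the constant in the exponent as $\gamma\to0$. For $n$ orthogonal inputs with balanced labels and large depth $L$, the critical width is $\exp(\Theta(nL))$. In an explicit range of large learning rates and widths, equiangular samples also attain the known upper bound on average training loss, while the kernel limit does far better. Finally, at a learning rate of order $\gamma^{-2}$, we prove an exponential width lower bound on an open set of samples, and hence for i.i.d. data.

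## 1 INTRODUCTION

Neural tangent kernel (NTK) theory makes two statements about a wide network. Its tangent kernel barely changes during training, and its outputs follow those of a deterministic kernel method (Jacot et al., 2018). For squared loss and small learning rates, the second statement is derived from the first, and both hold at polynomial width (Lee et al., 2019; Arora et al., 2019).

Logistic loss permits much larger learning rates. On separable data, gradient descent (GD) for a linear or kernel model converges at every constant learning rate (Wu et al., 2023; 2024). Anonymous (2027) carries the optimization bounds over to deep ReLU networks. At a width polynomial in the depth, learning rate and inverse margin, the trajectory stays in a ball where the network is nearly linear. That analysis bounds the loss without identifying the function learned. Since the kernel method converges and the tangent kernel is nearly constant, it is natural to expect a stronger theorem:

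> *At polynomial width and an arbitrary constant learning rate, does a deep ReLU network follow gradient descent on its infinite-width kernel?*

We answer this question in the model of Anonymous (2027), which uses paired Gaussian initialization and trains all hidden layers. Our contributions are the following.

1. **A sharp learning rate threshold.** Polynomial width suffices for $\eta\le8$. For $\eta>8$, an additional factor $\exp(C\eta/\gamma^2)$ suffices (Theorem 1). For every fixed $\eta>8$ and every depth, width $\exp(\Omega(\gamma^{-2}))$ is necessary on some two-point samples (Corollary 1).
2. **The exact exponent.** On balanced equiangular samples above their stability threshold, the transition occurs at width $\exp((2\Lambda+o(1))/\gamma^2)$ as $\gamma\to0$, for an explicit integral $\Lambda$ (Theorem 2). From polynomial width up to this one, tracking fails with probability tending to one.
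3. **Tightness of the average loss bound.** On such samples, in the parameter range of Theorem 3, the network has average training loss $\Omega(\eta/(\gamma^2T))$. This matches the upper bound of Anonymous (2027) when $\eta\ge\log T$. The kernel limit has average loss $\widetilde{\mathcal O}(1/(\eta\gamma^2T))$ on the same data.
4. **A lower bound without symmetry.** At fixed depth and a learning rate $\eta\asymp\gamma^{-2}$, width $\exp(\Omega(\gamma^{-2}))$ is necessary on an open set of samples, and for large i.i.d. samples from a finitely supported distribution (Theorem 4).

Table 1 compares these results with earlier ones.

## 2 RELATED WORK

**Table 1: Comparison of finite-width networks with their kernel limits.**

| Work | Loss and algorithm | Conclusion |
|---|---|---|
| Arora et al. (2019) | Squared; gradient flow | Kernel predictor recovered at polynomial width |
| Lewkowycz et al. (2020) | Squared; large $\eta$ | Kernel GD diverges and the tangent kernel changes |
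| Anonymous (2027) | Logistic; any $\eta$ | Loss bounds at polynomial width, without a comparison to kernel GD |
| This work | Logistic; $\eta\le8$ | Kernel GD tracked at polynomial width |
| This work | Logistic; fixed $\eta>8$ | Tangent kernel nearly constant, but worst-case tracking width is $e^{\Theta(1/\gamma^2)}$ |

**Validity of the kernel approximation.** Chizat et al. (2019) and Boix-Adserà & Littwin (2023) bound the linearization error under gradient flow. The latter list large steps, cross-entropy and ReLU activations as open directions. Plenk et al. (2026) treat classification under gradient flow, with further conditions on the objective. For smooth activations, Mosig García (2026) proves quantitative limits for GD with constants that depend on the training time, and shows that moment bounds can fail after logarithmically many steps. Yu et al. (2025) show that cross-entropy training changes the tangent kernel as time tends to infinity. Our lower bounds hold with high probability within $\mathcal O(\gamma^{-2})$ steps, while the tangent kernel is still nearly constant.

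**Instability.** Meng et al. (2024) study period doubling and cycles for nonseparable logistic regression. Kalra & Barkeshli (2023, Appendix B.9) discuss the logistic dynamics of two identical inputs with opposite labels, which is the zero-margin limit of our simplest example. In the mean-field setting, the preprint arXiv:2612.44103 obtains exponential width requirements from the amplification of initial fluctuations. The principle that instability amplifies finite-width noise is thus not new. We know of no earlier exponential width lower bound in the lazy regime where constant-step kernel GD converges, nor of a determination of its threshold or exponent.

## 3 PRELIMINARIES AND PROBLEM SETTING

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm over a collection of layers. Let $\sigma(z)=\max\{z,0\}$, $\ell(z)=\log(1+e^{-z})$, $p(z)=1/(1+e^{-z})$ and $\log_+z=\log\max\{1,z\}$. The positive constants $c,C$ may change between occurrences.

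**Setup.** The network has $L\ge2$ hidden layers of even width $m$. With $\beta=\sqrt{2/m}$ and $h^0(x)=x$,
$$h^l(x)=\beta\,\sigma(W^lh^{l-1}(x)),\qquad f_W(x)=a^\top h^L(x).$$
A *sample* consists of distinct inputs $x_1,\dots,x_n\in\mathbb S^{d-1}$, labels $y_i\in\{\pm1\}$, and weights $\pi_i\ge0$ summing to one. Weights represent repeated observations, and inputs of weight zero serve as test points. The training loss is $\mathcal L_S(W)=\sum_i\pi_i\ell(y_if_W(x_i))$.

**Algorithms.** The network is trained by $W(t+1)=W(t)-\eta\nabla\mathcal L_S(W(t))$, with $a$ fixed and $\sigma'(0)=1$. Write $f_t=(f_{W(t)}(x_i))_{i\le n}$.

The limiting kernel is given by the arc-cosine recursion (Cho & Saul, 2009). For $\theta_0=\arccos\rho$, put
$$\cos\theta_{l+1}=\frac{\sin\theta_l+(\pi-\theta_l)\cos\theta_l}{\pi},\qquad \kappa_L(\rho)=\Big(1-\frac{\theta_{L-1}}{\pi}\Big)\cos\theta_{L-1},$$
and let $K_{ij}=\kappa_L(\langle x_i,x_j\rangle)$. *Kernel GD* is the sequence $F_0=0$, $F_{t+1}=\Psi(F_t)$, where
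$$\Psi(f)=f+K\alpha(f),\qquad \alpha_i(f)=\eta\pi_iy_i\,p(-y_if_i).$$
We study the tracking error
$$\mathrm{Err}_T=\max_{t\le T}\|f_t-F_t\|_\infty .$$

The *margin* $\gamma$ is defined by $\gamma^2=\min_q\sum_{i,j}q_iq_jy_iy_jK_{ij}$, where $q$ ranges over probability vectors supported on $\{i:\pi_i>0\}$. By duality, it is the usual maximum margin in the feature space of $K$.

## 4 MAIN THEORETICAL RESULTS

Probabilities are over the initialization unless stated otherwise. Theorems 1–3 are proved in Appendix C and Theorem 4 in Appendix D.

### 4.1 Assumptions

The first assumption is the initialization of Anonymous (2027). It is in force throughout.

**Assumption 1 (Paired initialization).** For $q\le m/2$, we have $a_{q+m/2}=-a_q\in\{\pm1\}$, and rows $q$ and $q+m/2$ of $W^L(0)$ coincide. Apart from this duplication, all weights are independent $\mathcal N(0,1)$ variables.

The second is used only where it is named.

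**Assumption 2 (Balanced equiangular sample).** The weights equal $1/n$, half of the labels are positive, and $\langle x_i,x_j\rangle=\rho\in[0,1)$ for all $i\ne j$.

Under Assumption 2, write $\kappa=\kappa_L(\rho)$. Then $K=(1-\kappa)I+\kappa\mathbf 1\mathbf 1^\top$ and $\gamma^2=(1-\kappa)/n$.

### 4.2 The Width Needed for Tracking

**Theorem 1 (Upper bounds).** *Let $\Gamma\ge2$ be an upper bound on $n$, $L$, $\eta$, $T$, $1/\delta$ and $\max_{i\ne j}\|x_i-x_j\|^{-1}$. There is an absolute constant $C$ such that, if $m\ge\Gamma^C$, the following hold with probability at least $1-\delta$.*

1. ***Laziness.*** *For all $t\le T$ and all $i,j$, $\ |\langle\nabla f_{W(t)}(x_i),\nabla f_{W(t)}(x_j)\rangle-K_{ij}|\le m^{-1/3}$.*
2. ***Small learning rates.*** *If $\eta\le8$, then $\mathrm{Err}_T\le m^{-1/3}$.*
3. ***Large learning rates.*** *If $\eta>8$ and also $m\ge\exp(C\eta/\gamma^2)$, then $\mathrm{Err}_T\le m^{-1/3}$.*

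By part 1, the finite-width NTK margin is at least $\gamma/2$ once $m\ge3\gamma^{-6}$. The examples below therefore satisfy the separability and width hypotheses of Theorem 1 in Anonymous (2027), for budgets polynomial in $1/\gamma$.

Define
$$\Lambda(\eta,\kappa)=\int_0^\infty\frac{\log_+\big(\eta\kappa\,p'(u)-1\big)}{\eta\,p(-u)}\,du .$$
It is positive exactly when $\eta\kappa>8$.

**Theorem 2 (Critical width).** *Fix $\eta>8$ and $\varepsilon\in(0,1)$. There are $c,C,\gamma_0>0$, depending only on $\eta$ and $\varepsilon$, with the following property. Suppose Assumption 2 holds with $\eta\kappa\ge8+\varepsilon$ and $\gamma\le\gamma_0$. Let $\gamma^{-2}\log\eta\le T\le e^{c/\gamma^2}$ and $\Lambda=\Lambda(\eta,\kappa)$.*

1. *If $\gamma^{-C}\le m\le\exp\big((2-\varepsilon)\Lambda/\gamma^2\big)$, then $\mathrm{Err}_T\ge c$ with probability at least $1-\gamma$.*
2. *If $m\ge\exp\big((2+\varepsilon)\Lambda/\gamma^2\big)$, then $\mathrm{Err}_T\le m^{-\varepsilon/7}$ with probability at least $1-\gamma$.*

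We call $m_*=\exp(2\Lambda/\gamma^2)$ the critical width. The constants are uniform in $n$, $L$ and $\rho$, which gives the next statement.

**Corollary 1 (Sharpness of the threshold and dependence on depth).** *Fix $\eta>8$.*

1. *For every $L\ge2$, Theorem 2 applies to two oppositely labelled inputs of equal weight as $\rho\to1$, and $\log m_*=(2\Lambda(\eta,1)+o(1))\gamma^{-2}$.*
2. *For fixed $\rho\in[0,1)$, it applies to all samples satisfying Assumption 2 as $L\to\infty$, and $\log m_*=\big(\tfrac23\Lambda(\eta,1)+o(1)\big)nL$.*

### 4.3 Training Loss and Random Samples

At larger learning rates, the discrepancy shows in the training loss and persists to the last iterate.

**Theorem 3 (Average loss and final margins).** *There are absolute constants $c,C,\eta_0>0$ such that the following holds. Suppose Assumption 2 holds with $\kappa\ge1/2$, and*
$$\eta_0\le\eta\le1/\gamma,\qquad T\ge\gamma^{-2},\qquad T^C\le m\le\exp\big(c/(\eta\gamma)^2\big).$$
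*With probability at least $1-2\gamma$,*
$$\frac1T\sum_{t<T}\mathcal L_S(W(t))\ge\frac{c\,\eta}{\gamma^2T},\qquad \frac1n\sum_iy_if_{W(T)}(x_i)\ge\frac{\eta}{50}.$$
*For kernel GD, the same two quantities are at most $2D/(\eta\gamma^2T)$ and $D$, where $D=\log(1+2\eta\gamma^2T)$.*

**Remark 1 (Tightness).** Theorem 1 of Anonymous (2027) bounds the average loss by $\mathcal O\big((\eta+\eta^{-1}\log^2(\eta T))/(\gamma^2T)\big)$. In the range of Theorem 3 with $\eta\ge\log T$, that bound is attained up to a constant. For example, $\eta=\gamma^{-1/2}$ allows all widths from polynomial up to $e^{c/\gamma}$.

The samples above are symmetric. The last theorem shows that the exponential lower bound does not depend on symmetry.

**Theorem 4 (An open set of samples).** *Fix $L\ge2$. There are $d,N,c,C,\gamma_0$, depending only on $L$, such that for every $\gamma\le\gamma_0$ there exist a distribution $\mathcal D$ on $N$ labelled points of $\mathbb S^{d-1}$ and a learning rate $\eta\in[c\gamma^{-2},C\gamma^{-2}]$ with the following property. Consider any sample with the labels of $\mathcal D$ whose inputs and weights are each within $\gamma^4$ of those of $\mathcal D$. Its margin is at least $\gamma$, and*
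$$\mathbb P\big(\mathrm{Err}_{\lfloor\gamma^{-2}\rfloor}\ge c\big)\ge1-\gamma\qquad\text{whenever }\gamma^{-C}\le m\le e^{c/\gamma^2}.$$
*For at least $\gamma^{-9}$ i.i.d. observations from $\mathcal D$, the same conclusion holds with joint probability at least $1-2\gamma$.*

### 4.4 Proof Technique

We first show that the network satisfies $f_{t+1}=\Psi(f_t)+\xi_t$, with a defect $\xi_t$ of order $m^{-1/2}$ (Lemma 4). The upper bounds follow by estimating the Lipschitz constant of kernel GD along its trajectory.

Under Assumption 2, kernel GD moves along the label vector and decreases the loss monotonically. However, it is unstable in the direction $\mathbf 1$ for $\Theta(\gamma^{-2})$ steps, with total amplification about $e^{\Lambda/\gamma^2}$. This suggests the critical width but does not prove a lower bound. Changes of activation pattern contribute to $\xi_t$ at the same order as the initial kernel fluctuation, and they could cancel it.

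To exclude cancellation, we perturb the first layer so that the features of one input are multiplied by $1+s$, where $s\ll m^{-1/2}$. The law of the initialization barely changes. This use of total variation follows Chatterjee (2019). The main estimate, Lemma 5, says that for $c\log m$ steps the activation changes have almost the same effect in all perturbed copies. The difference between two copies therefore grows as the kernel dynamics predict, until later defects are too small to cancel it. At most one of many nearly equally distributed copies can then track kernel GD.

For Theorem 4, we replace the unstable symmetric trajectory by a uniformly expanding attractor. We build a logistic regression problem in which a fixed number of GD steps approximates the angle-doubling map of the circle.

## 5 CONCLUSION AND FUTURE DIRECTIONS

Under paired initialization, trajectory control at polynomial width can be strengthened to tracking of kernel GD, uniformly over samples, exactly when the fixed learning rate satisfies $\eta\le8$. Several questions remain open. We have not determined how the worst-case exponent depends on $\eta$. Theorem 4 needs a growing learning rate, and it gives a discrepancy along the trajectory rather than at the last iterate. We have also not treated unpaired initialization.

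## A AUXILIARY RESULTS

Let $\Gamma$ be as in Theorem 1. We write $\mathcal O_*(b)$ for a scalar, vector or matrix of norm at most $(\Gamma\log m)^Cb$. We always take $m\ge\Gamma^{C'}$ with $C'$ large enough that these factors are smaller than any fixed power of $m$ needed below. "With high probability" means with failure probability a sufficiently small constant times $\delta$.

### A.1 The Limiting Kernel

The following facts are standard (Daniely et al., 2016; Hayou et al., 2019).

**Lemma 1.** *We have $1/\theta_l\asymp1/\theta_0+l$ and $1-\kappa_L(\rho)\asymp\theta_{L-1}$. For fixed $\rho<1$, $1-\kappa_L(\rho)\sim3/L$ as $L\to\infty$. The function $\kappa_L$ is smooth near zero, with $0<\kappa_L(0)<1$ and $\kappa_L'(0)>0$.*

*Let $\psi$ be either $\kappa_L$ or $\rho\mapsto\cos\theta_{L-1}$. If the input Gram matrix $G$ has $\lambda_{\min}(G)\ge\lambda$, then the entrywise image $\psi[G]$ has least eigenvalue at least $1-\psi(1-\lambda)$.*

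*Proof.* The recursion gives $\theta_{l+1}<\theta_l$, $\theta_1\le\pi/2$, and $\theta_{l+1}=\theta_l-\theta_l^2/(3\pi)+\mathcal O(\theta_l^3)$. Hence $1/\theta_{l+1}-1/\theta_l$ is a positive continuous function of $\theta_l\in(0,\pi]$ that tends to $1/(3\pi)$ at zero. This proves the asymptotics.

The one-layer map $\cos\theta_l\mapsto\cos\theta_{l+1}$ has derivative $1-\theta_l/\pi$. Both the map and its derivative are power series in $\cos\theta_l$ with nonnegative coefficients and positive constant and linear terms. The same is therefore true of $\psi$. Finally,
$$\psi[G]=\psi[G-\lambda I]+(1-\psi(1-\lambda))I,$$
and the first term is positive semidefinite by the Schur product theorem. □

### A.2 Deep Perturbation Estimates

Let $V=(W^1,\dots,W^{L-1})$, with initial value $V_0$, and let $\mathcal V=\{V:\|V-V_0\|_F\le1\}$. For a given input, let $\Sigma^l$ be the diagonal activation matrix of layer $l$, and set
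$$G^l_k=(\beta\Sigma^kW^k)\cdots(\beta\Sigma^{l+1}W^{l+1})\,\beta\Sigma^l .$$
A subscript $0$ denotes evaluation at $V_0$. We import one result.

**Lemma 2 (Li et al., 2026, Lemmas 6, 12, 15 and 17; see also Allen-Zhu et al., 2019).** *With high probability, for all inputs $x_i$, all $V\in\mathcal V$ and all $l\le k\le L-1$,*
$$\|h_0^l\|\asymp1,\qquad h^l-h^l_0=\mathcal O_*(m^{-1/2}),\qquad \operatorname{rank}(\Sigma^l-\Sigma_0^l)=\mathcal O_*(m^{2/3}),\qquad G^l_k=\mathcal O_*(m^{-1/2}).$$

These estimates are restated as Lemmas 1, 2 and 4 of Anonymous (2027). We also use the standard high-probability bounds $\|W^1(0)x_1\|\le2\sqrt m$ and $\|W^l(0)\|\le3\sqrt m$ for $l\ge2$.

Let $J_i(V):X\mapsto\sum_lG^l_{L-1}X^lh^{l-1}(x_i)$ be the Jacobian of $h^{L-1}(x_i)$ with respect to $V$. By Lemma 2, $J_i=\mathcal O_*(m^{-1/2})$ on $\mathcal V$. Along a segment, the features are continuous and piecewise polynomial, so their increment is the integral of $J_i$. The convention for $\sigma'(0)$ is harmless here, because a preactivation that vanishes on an interval has zero derivative there.

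Let $w_q$, $q\le m/2$, be the distinct rows of $W^L(0)$. Put
$$h_i=h_0^{L-1}(x_i),\qquad H_{ij}=\langle h_i,h_j\rangle,\qquad g_{qi}=\langle w_q,h_i\rangle,\qquad \widehat K_{ij}=\frac{4H_{ij}}m\,\#\{q:g_{qi}\ge0,\ g_{qj}\ge0\}.$$
Given $V_0$, the vectors $(g_{qi})_{i\le n}$ are independent $\mathcal N(0,H)$ variables.

Apply Bernstein's inequality layer by layer. Since the one-layer map is 1-Lipschitz, the errors add, and $H$ is within $\mathcal O_*(m^{-1/2})$ of its limit $(\cos\theta_{L-1})_{ij}$. For distinct inputs, Lemma 1 gives $1/\theta_{L-1}=\mathcal O_*(1)$, so the angles have the same accuracy. Hoeffding's inequality then gives, with high probability,
$$\widehat K=K+\mathcal O_*(m^{-1/2}).\tag{1}$$

The next lemma says that last-layer neurons near their kinks barely interact through the lower layers. Let $\mathcal B=\{q:\min_i|g_{qi}|\le m^{-1/3}\}$, and let $Z$ be the matrix with rows $w_q$, $q\in\mathcal B$. Set $\mu_{ij}=\operatorname{tr}(J_i(V_0)J_j(V_0)^\top)=\mathcal O_*(1)$.

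**Lemma 3.** *With high probability, $|\mathcal B|=\mathcal O_*(m^{2/3})$ and, for all $V,V'\in\mathcal V$ and all $i,j$,*
$$ZJ_i(V)J_j(V')^\top Z^\top=\mu_{ij}I+\mathcal O_*(m^{-1/6}).$$

*Proof.* Markov's inequality gives the size bound. Condition on $V_0$ and on all $g_{qi}$, and resample the component of each row of $Z$ in $\operatorname{span}(h_1,\dots,h_n)$. The resulting matrix $\widetilde Z$ is conditionally standard Gaussian. With high probability each row of $Z-\widetilde Z$ is $\mathcal O_*(1)$, so $Z-\widetilde Z=\mathcal O_*(m^{1/3})$.

Let $A=J_i(V_0)J_j(V_0)^\top=\mathcal O_*(1/m)$. The Hanson–Wright inequality and a net of the unit sphere of $\mathbb R^{\mathcal B}$ give
$$\widetilde ZA\widetilde Z^\top-\operatorname{tr}(A)I=\mathcal O_*\big(\|A\|(\sqrt{m|\mathcal B|}+|\mathcal B|)\big)=\mathcal O_*(m^{-1/6}).$$
Replacing $\widetilde Z$ by $Z$ costs the same order. Since $ZJ_i=\mathcal O_*(1)$, it remains to prove that $Z(J_i(V)-J_i(V_0))=\mathcal O_*(m^{-1/6})$.

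Let $B_l=(\beta\Sigma_0^{L-1}W_0^{L-1})\cdots(\beta\Sigma_0^{l+1}W_0^{l+1})$, which is $\mathcal O_*(1)$ by Lemma 2. For a fixed coordinate projection $D$ of rank $k$,
$$\|\widetilde ZB_lD\|\le\|B_l\|(\sqrt{|\mathcal B|}+\sqrt k+u)$$
with probability at least $1-e^{-u^2/2}$. A union bound gives $ZB_lD=\mathcal O_*(m^{1/3})$ for all $D$ of the rank allowed in Lemma 2. Now telescope:
$$G^l_{L-1}(V)-G^l_{L-1}(V_0)=\beta B_l(\Sigma^l-\Sigma_0^l)+\beta\sum_{k>l}B_k\big[(\Sigma^k-\Sigma^k_0)W^k+\Sigma_0^k(W^k-W_0^k)\big]G^l_{k-1}(V).$$
After multiplication by $Z$, every term is $\mathcal O_*(m^{-1/6})$. The change in $h^{l-1}$ contributes a further $\mathcal O_*(m^{-1/2})$. □

## B MAIN LEMMAS

### B.1 Perturbed Copies

For the lower bounds, assume also that
$$\lambda_{\min}(G)\ge1/\Gamma,\qquad\delta\le1/4.\tag{2}$$
Choose $v$ with $\langle v,x_j\rangle=\mathbb I\{j=1\}$ and $\|v\|^2\le\Gamma$. For $0\le s\le s_0:=\delta/\sqrt{\Gamma m}$, *copy $s$* is the GD run in which $W^1(0)$ is replaced by $W^1(0)(I+sx_1v^\top)$.

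This multiplies the initial features of $x_1$ by $1+s$. It changes no other initial feature and no initial activation pattern. The lower weights of copy $s$ start within $2\delta\le1/2$ of $V_0$. When (2) is not assumed, we consider only the original network, $s=0$.

For a given copy, let $V(t)$ and $h_i(t)$ be the lower weights and the features of layer $L-1$. Let $g_{ri}(t)$ be the preactivation of last-layer neuron $r$ on $x_i$, and let $\chi_{ri}(t)=\mathbb I\{g_{ri}(t)\ge0\}$. The index $q$ denotes the pair containing $r$. A pair has *flipped* if some $\chi_{ri}$ of one of its neurons has changed. Write $\alpha_j(t)=\alpha_j(f_t)$ and $E=e_1e_1^\top\in\mathbb R^{n\times n}$.

### B.2 The Finite-Width Defect

**Lemma 4 (Size of the defect).** *With high probability, every copy has the following properties up to time $T$. At most $\mathcal O_*(\sqrt m)$ pairs flip, and at most $\mathcal O_*(m^{1/6})$ of them lie outside $\mathcal B$. Moreover, $V(t)\in\mathcal V$, $h_i(t)-h_i(0)=\mathcal O_*(m^{-3/4})$, and*
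$$f_{t+1}=\Psi(f_t)+\xi_t,\qquad\xi_t=\mathcal O_*(m^{-1/2}).$$

*Proof.* Row $r$ of $W^L(t)$ equals $w_q+a_r\beta U_r(t)$, where $U_r(t)=\sum_{\tau<t}\sum_j\alpha_j(\tau)\chi_{rj}(\tau)h_j(\tau)$. Thus
$$g_{ri}(t)=g_{ri}(0)+a_r\beta\langle U_r(t),h_i(t)\rangle+\langle w_q,h_i(t)-h_i(0)\rangle.\tag{3}$$
Put $\omega_{qj}=a_q(\chi_{qj}-\chi_{q+m/2,j})$, which vanishes on unflipped pairs. While the lower weights stay in $\mathcal V$, we have $U_r=\mathcal O_*(1)$ and
$$V(\tau+1)-V(\tau)=\beta\sum_j\alpha_j(\tau)J_j(V(\tau))^\top\Big(\sum_q\omega_{qj}(\tau)w_q+\mathcal O_*(\sqrt m)\Big).\tag{4}$$

*Counting flips.* Suppose at most $k$ pairs flip before time $t$, where $1\le k=\mathcal O_*(\sqrt m)$. By (4) and induction, $V(\tau)-V(0)=\mathcal O_*(\sqrt{k/m})$ and $V(\tau)\in\mathcal V$ for $\tau\le t$. Hence $h_i(\tau)-h_i(0)=\mathcal O_*(\sqrt k/m)$.

There is therefore a deterministic $M=\mathcal O_*(1)$, with $M\ge1$ and independent of $k$, that has two properties. The second term of (3) is at most $M/\sqrt m$ in absolute value. The squares of the third term, summed over pairs, inputs and times up to $t$, total at most $Mk/m$. Consequently, for $\zeta\ge2M/\sqrt m$,
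$$\#\{q\text{ flipped by time }t:\ \min_i|g_{qi}|>\zeta\}\le\frac{4Mk}{m\zeta^2}.\tag{5}$$
Take $\zeta=4M/\sqrt m$, so that the right side is at most $k/4$. By Markov's inequality, with high probability at most $k_0=\mathcal O_*(\sqrt m)$ pairs have $\min_i|g_{qi}|\le\zeta$. The choice $k=2k_0$ closes the induction on $t$. Taking $\zeta=m^{-1/3}$ in (5) bounds the flips outside $\mathcal B$.

*The output.* Let $\varphi_{ri}(g)=\sigma(g)-\chi_{ri}(0)g$. This function is 1-Lipschitz and vanishes when $g$ has its initial sign. Pairing gives $\sum_ra_r\chi_{ri}(0)w_q=0$, so we have the exact identity
$$f_{t,i}=\beta^2\sum_r\chi_{ri}(0)\langle U_r(t),h_i(t)\rangle+\beta\sum_ra_r\varphi_{ri}(g_{ri}(t)).$$
With $K^s=(I+sE)\widehat K(I+sE)$, this becomes $f_t=K^s\sum_{\tau<t}\alpha(\tau)+R_t+\mathcal O_*(m^{-3/4})$, where
$$R_{t,i}=\sum_r\Big[\beta^2\chi_{ri}(0)\sum_{\tau<t}\sum_j\alpha_j(\tau)H_{ij}\big(\chi_{rj}(\tau)-\chi_{rj}(0)\big)+\beta a_r\varphi_{ri}(g_{ri}(t))\Big].\tag{6}$$
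Unflipped pairs contribute zero to (6). Since $|\varphi_{ri}(g_{ri}(t))|\le|g_{ri}(t)-g_{ri}(0)|$, equation (3) and Cauchy–Schwarz show that
$$\text{any }k'\text{ pairs contribute }\mathcal O_*\big(k'/m+\sqrt{k'}\,m^{-3/4}\big)\text{ to }R_t.\tag{7}$$
In particular, $R_t=\mathcal O_*(m^{-1/2})$. Taking increments,
$$\xi_t=(K^s-K)\alpha(t)+R_{t+1}-R_t+\mathcal O_*(m^{-3/4}),\tag{8}$$
and (1) completes the proof. □

**Lemma 5 (Difference of defects).** *Assume (2). With high probability, the following holds for all $s,s'\in[0,s_0]$ and all $t<T$ with $t\le\frac1{30}\log m$. If both copies satisfy $\|f_\tau-F_\tau\|_\infty\le m^{-1/4}$ for all $\tau\le t$, then*
$$\xi^s_t-\xi^{s'}_t=(s-s')(EK+KE)\,\alpha(F_t)+\mathcal O_*(m^{-21/40}).$$

*Proof.* By (1) and (8), it suffices to show that $R^s-R^{s'}=\mathcal O_*(m^{-21/40})$ at all times $t'\le t+1$.

*Step 1: each pair in $\mathcal B$ is nearly autonomous.* Write $h_i(t')-h_i(0)=\bar J_i\,(V(t')-V(0))$, where $\bar J_i$ is the average of $J_i$ over the segment. Insert (4), multiply by $Z$, and split the sum over pairs into $\mathcal B$ and its complement. Lemmas 3 and 4 give
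$$Z(h_i(t')-h_i(0))=\beta\sum_{\tau<t'}\sum_j\alpha_j(\tau)\mu_{ij}\,(\omega_{qj}(\tau))_{q\in\mathcal B}+\beta\,\mathcal O_*\big(m^{-1/6}m^{1/4}+m^{1/12}+1\big).$$
The three errors come from Lemma 3, the pairs outside $\mathcal B$, and the last term of (4).

Substitute this into (3). Replace $\alpha(\tau)$ by $\alpha(F_\tau)$, the feature inner products by $H_{ij}$, and $g_{ri}(0)$ by $g_{qi}$. These replacements cost $\mathcal O_*(m^{-3/4})$ per neuron, and there are $\mathcal O_*(m^{2/3})$ neurons. For $q\in\mathcal B$ we obtain
$$g_{ri}(t')=g_{qi}+\beta\sum_{\tau<t'}\sum_j\alpha_j(F_\tau)\big(a_rH_{ij}\chi_{rj}(\tau)+\mu_{ij}\omega_{qj}(\tau)\big)+\varepsilon_{ri}(t'),\tag{9}$$
where $\sum_{r,i,t'}\varepsilon_{ri}(t')^2=\mathcal O_*(m^{-5/6})$.

*Step 2: a common reference process.* For every pair, define $\hat g_{ri}$ by the recursion (9) with $\varepsilon=0$, using the activation patterns of $\hat g$ itself. Given $V_0$, this process depends only on the pair's own vector $(g_{qi})_i$, and not on $s$. Call the pair *fragile* if $|\hat g_{ri}(t')|\le m^{-3/5}$ for some $r,i$ and some $t'\le\min\{T,1+\frac1{30}\log m\}$.

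Choose $\zeta=\mathcal O_*(m^{-1/2})$ larger than $m^{-3/5}$ plus every possible displacement $|\hat g_{ri}-g_{qi}|$. By (2), Lemma 1 and the concentration of $H$, we have $H^{-1}=\mathcal O_*(1)$. The probability that two coordinates of $(g_{qi})_i$ lie in $[-\zeta,\zeta]$ is thus $\mathcal O_*(1/m)$.

Otherwise, fragility at input $i$ requires all other coordinates to lie outside this interval, so their activation patterns never change. Condition on those coordinates. The displacement at time $t'$ is then determined by the activation history of two neurons on $x_i$, so it takes at most $4^{t'}\le4m^{1/20}$ values. Fragility confines $g_{qi}$ to $\mathcal O_*(m^{1/20})$ fixed intervals of length $2m^{-3/5}$, and its conditional density is $\mathcal O_*(1)$. By Markov's inequality, with high probability there are $\mathcal O_*(m^{9/20})$ fragile pairs.

*Step 3: comparison.* Discard the fragile pairs, the pairs outside $\mathcal B$ that flip in either copy, and the pairs with some $|\varepsilon_{ri}|>m^{-3/5}$ in either copy. The last group has size $\mathcal O_*(m^{-5/6+6/5})=\mathcal O_*(m^{11/30})$. By (7), all discarded pairs together contribute $\mathcal O_*(m^{-21/40})$.

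For each remaining pair in $\mathcal B$, induction on time in (9) shows that both copies have the activation patterns of $\hat g$. Hence $g^s-g^{s'}=\varepsilon^s-\varepsilon^{s'}$. Only $\mathcal O_*(\sqrt m)$ of these pairs flip. In (6), their first terms differ by $\mathcal O_*(m^{-3/4})$ in total. By Cauchy–Schwarz, their second terms differ by $\mathcal O_*(\beta m^{1/4}m^{-5/12})=\mathcal O_*(m^{-2/3})$ in total. □

Let $\mathcal E$ be the intersection of the events above, so that $\mathbb P(\mathcal E)\ge1-\delta$.

**Lemma 6 (From two copies to one network).** *Assume (2). Suppose that, on $\mathcal E$, no two copies with $|s-s'|\ge\Gamma^{-4}m^{-1/2}$ both have $\mathrm{Err}_T\le c$. Then the original network satisfies $\mathbb P(\mathrm{Err}_T\le c)\le3\delta$.*

*Proof.* Take $\lceil1/\delta\rceil$ equally spaced values in $(0,s_0]$. Their gaps are at least $\Gamma^{-4}m^{-1/2}$. On $\mathcal E$, at most one of these copies tracks, so one of them tracks with probability at most $2\delta$.

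For a row of the first layer, the relative entropy of copy $s$ with respect to the original is
$$\tfrac12\big(2s+s^2\|v\|^2-2\log(1+s)\big)\le\Gamma s^2.$$
By Pinsker's inequality, the two initializations are within total variation distance $s\sqrt{m\Gamma/2}\le\delta$. □

### B.3 Escape on Equiangular Samples

Suppose Assumption 2 holds. Then $F_t=u_ty$, where
$$u_0=0,\qquad u_{t+1}=u_t+\eta\gamma^2p(-u_t).$$
Let $\lambda_t=\eta(\kappa+\gamma^2)p'(u_t)-1$. The derivative $D\Psi(F_t)=I-\eta p'(u_t)K/n$ multiplies $\mathbf 1$ by $-\lambda_t$. If $\eta\gamma^2\le1$, it acts on $\mathbf 1^\perp$ as a scalar in $[0,1]$.

Use the norm $|f|=\|f\|/\sqrt n$. Since $\|K/n\|\le1$ and $|p''|\le1$, any $f,f'$ within sup-distance $r$ of $F_t$ satisfy
$$|\Psi(f)-\Psi(f')-D\Psi(F_t)(f-f')|\le\eta r\,|f-f'|.\tag{10}$$
If $\lambda_t>1$, then $\eta p(-u_t)>2$, so $u_t<\log\eta$ and $u_{t+1}-u_t>2\gamma^2$. There are therefore at most $\gamma^{-2}\log\eta$ such steps.

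Lemma 1 gives $n,L,1/\theta_0=\mathcal O(\gamma^{-2})$, and $\lambda_{\min}(G)=1-\rho$. For small $\gamma$ and $\eta\le1/\gamma$, we may thus take $\delta=\gamma/3$ and $\Gamma=\max\{T,\gamma^{-5}\}$, and (2) holds.

**Lemma 7 (Escape).** *Fix $\nu\in(0,1/2]$. Suppose Assumption 2 holds, $\gamma$ is below an absolute constant, $8<\eta\le1/\gamma$, and $m\ge\gamma^{-C(\nu)}$. Suppose that*
$$\lambda_t\ge\eta^\nu\ \text{ for }t<T_1,\qquad\prod_{t<T_1}(\lambda_t-\nu/4)\ge m^{1/2+\nu}.$$
*Then $\mathrm{Err}_{T_1}>\nu/(16\eta)$ with probability at least $1-\gamma$.*

*Proof.* We verify the hypothesis of Lemma 6. Suppose two separated copies both track within $\nu/(16\eta)$. Write their difference as $b_t\mathbf 1+z_t$, with $z_t\perp\mathbf 1$. Note that $1+2\nu\le\lambda_t\le\eta$ for $t<T_1$.

*Initial phase.* Let $t_0=\lfloor\log m/(30\log\eta)\rfloor$. The product condition implies $t_0<T_1$. Since $\Psi$ is $\eta$-Lipschitz, Lemma 4 puts both copies within $\mathcal O_*(m^{-7/15})$ of $F_t$ for $t\le t_0$. Lemma 5 therefore applies. Together with (10), it gives $z_{t_0}=\mathcal O_*(m^{-1/2})$ and, for $t<t_0$,
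$$b_{t+1}=-\lambda_tb_t+(s-s')\,y_1\frac\eta n(\kappa+2\gamma^2)\,p(-u_t)+\mathcal O_*(m^{-21/40}).$$
Divide by $\prod_{\tau\le t}(-\lambda_\tau)$ and sum over $t$. The main terms form an alternating series whose magnitudes decrease by a factor of at least $1+2\nu$. In absolute value, its sum is at least $\nu$ times its first term, which dominates the errors. Hence
$$|b_{t_0}|\ge\nu\,\Gamma^{-C}m^{-1/2}\prod_{t<t_0}\lambda_t.\tag{11}$$
The product is at least $m^{\nu/30}/\eta$. For $C(\nu)$ large, it follows that $|z_{t_0}|\le|b_{t_0}|$ and that $|\xi_t^s-\xi_t^{s'}|\le\nu|b_{t_0}|/8$ for every $t<T_1$.

*Growth phase.* Suppose $|z_t|\le|b_t|$ and $|b_t|\ge|b_{t_0}|$. The remainder in (10) is then at most $\nu|b_t|/8$. Thus
$$|b_{t+1}|\ge(\lambda_t-\nu/4)|b_t|,\qquad|z_{t+1}|\le(1+\nu/4)|b_t|\le|b_{t+1}|.$$
By induction and (11), $|b_{T_1}|\ge\nu\Gamma^{-C}m^\nu>1$. This contradicts tracking. □

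## C PROOFS OF THE MAIN RESULTS

### C.1 Proof of Theorem 1

The last layer contributes $\beta^2\langle h_i(t),h_j(t)\rangle\sum_r\chi_{ri}(t)\chi_{rj}(t)$ to the tangent kernel. By (1) and Lemma 4, this equals $K_{ij}+\mathcal O_*(m^{-1/2})$. As in (4), the gradient of each output with respect to $V$ is $\mathcal O_*(m^{-1/4})$. This proves part 1.

Choose unit vectors $\phi_i$ with Gram matrix $K$. Let $\mathcal R(w)=\sum_i\pi_i\ell(y_i\langle w,\phi_i\rangle)$ and $\mathcal T(w)=w-\eta\nabla\mathcal R(w)$. Then $F_{t,i}=\langle w_t,\phi_i\rangle$ for $w_t=\mathcal T^t(0)$. For the network, put $\tilde w_t=\sum_{\tau<t}\sum_j\alpha_j(f_\tau)\phi_j$. Lemma 4 gives
$$f_{t,i}=\langle\tilde w_t,\phi_i\rangle+\mathcal O_*(m^{-1/2}),\qquad\tilde w_{t+1}=\mathcal T(\tilde w_t)+\mathcal O_*(m^{-1/2}).$$
The Hessian of $\mathcal R$ has eigenvalues in $[0,1/4]$. Hence $\mathcal T$ is nonexpansive for $\eta\le8$, which proves part 2.

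For part 3, let $P_t=\sum_i\pi_ip(-y_iF_{t,i})\le\min\{1,\mathcal R(w_t)\}$. On the unit ball around $w_t$, the Hessian has norm at most $eP_t$. The Lipschitz constant of $\mathcal T$ on that ball is thus at most $\max\{1,e\eta P_t-1\}$.

Let $t_*$ be the first time at which $\mathcal R(w_t)\le1/(2\eta)$. From then on, steps have length at most $1/2$ and $e\eta P_t<2$. By induction, the loss does not increase and these Lipschitz constants are at most one.

Before $t_*$, we use the split comparator of Wu et al. (2024). Let $w_*$ be a unit maximum-margin vector, and put $u=u'+u''$ with $u'=\gamma^{-1}\log(2\eta)\,w_*$ and $u''=\eta w_*/(2\gamma)$. Then $\mathcal R(u')\le1/(2\eta)$ and
$$2\langle\nabla\mathcal R(w_t),u''\rangle+\eta\|\nabla\mathcal R(w_t)\|^2\le-\eta P_t+\eta P_t^2\le0.$$
By convexity, $\|w_t-u\|$ does not increase up to time $t_*$. Therefore, for $t\le t_*$,
$$\eta\gamma\sum_{\tau<t}P_\tau\le\langle w_t,w_*\rangle\le2\|u\|\le2\eta/\gamma.$$
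The product of all the Lipschitz bounds is at most $e^{6\eta/\gamma^2}$. Induction now gives $\tilde w_t-w_t=\mathcal O_*(e^{6\eta/\gamma^2}m^{-1/2})$, and the width condition keeps $\tilde w_t$ in the required unit balls. This proves part 3. □

### C.2 Proof of Theorem 2 and Corollary 1

Constants here depend on $\eta$ and $\varepsilon$. The condition $\eta\kappa\ge8+\varepsilon$ bounds $\Lambda$ below by a positive constant. The integrand defining $\Lambda$ is Lipschitz and supported in $[0,\log\eta]$, so a Riemann sum gives
$$\gamma^2\sum_t\log_+\lambda_t=\sum_t(u_{t+1}-u_t)\frac{\log_+\lambda_t}{\eta p(-u_t)}=\Lambda+\mathcal O(\gamma^2).\tag{12}$$

For part 1, let $T_1\le T$ be the first time at which $\lambda_t<\eta^\nu$. The sum (12) has $\mathcal O(\gamma^{-2})$ nonzero terms. Dropping those with $t\ge T_1$, and replacing $\lambda_t$ by $\lambda_t-\nu/4$ in the others, changes each by $\mathcal O(\nu)$. Thus
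$$\sum_{t<T_1}\log(\lambda_t-\nu/4)\ge\big(\Lambda-\mathcal O(\nu+\gamma^2)\big)\gamma^{-2}.$$
For small $\nu$ and $\gamma_0$, this exceeds $(1/2+\nu)(2-\varepsilon)\Lambda\gamma^{-2}$. Lemma 7 applies.

For part 2, suppose that $\|f_t-F_t\|_\infty\le1/(\eta T)$ up to the current time. By (10) and Lemma 4,
$$|f_{t+1}-F_{t+1}|\le\big(\max\{1,\lambda_t\}+1/T\big)|f_t-F_t|+\mathcal O_*(m^{-1/2}).$$
By (12), the error at the next time is $\mathcal O_*(e^{\Lambda/\gamma^2}m^{-1/2})=\mathcal O_*(m^{-\varepsilon/6})$. For small $c$ and $\gamma_0$, this is at most $m^{-\varepsilon/7}\le1/(\eta T)$. The induction closes.

In both cases of Corollary 1, Lemma 1 gives $\kappa\to1$ and $\gamma\to0$. In the second case, $\gamma^{-2}=n/(1-\kappa)\sim nL/3$. Continuity of $\Lambda$ completes the proof. □

### C.3 Proof of Theorem 3

Since $\eta\gamma^2\le1$, kernel GD satisfies $e^{u_{t+1}}\le e^{u_t}+2\eta\gamma^2$, so $u_T\le D$. Also, $\sum_{t<T}\ell(u_t)\le2\sum_{t<T}p(-u_t)=2u_T/(\eta\gamma^2)$. This proves the statements about kernel GD.

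*Reduction to two variables.* We have
$$\Psi(f)_i=f_i+\eta\gamma^2y_ip(-y_if_i)+\kappa\sum_j\alpha_j(f).$$
This map does not increase the difference between two coordinates with the same label. By Lemma 4, the network therefore satisfies $f_t=v_ty+b_t\mathbf 1+\mathcal O_*(m^{-1/2})$, where $v_t$ is its mean margin and $b_t$ its mean output.

Put $A=\eta(\kappa+\gamma^2)/2\in[\eta/4,\eta/2]$ and $z_t=|b_t|$. Up to errors of at most $\gamma^3/T$ per step,
$$z_{t+1}=|\psi_t-z_t|,\qquad v_{t+1}=v_t+\tfrac12\eta\gamma^2\big(p(z_t-v_t)+p(-z_t-v_t)\big),$$
where
$$\psi_t=A\big(p(z_t-v_t)-p(-z_t-v_t)\big)=\frac{A\sinh z_t}{\cosh z_t+\cosh v_t}.$$
In particular, $v_t$ never falls more than $\gamma^3$ below an earlier value. Since $v_1\approx\eta\gamma^2/2$, we have $v_t\ge0$ throughout.

*Onset of oscillation.* Let $T_1=\lceil\log m\rceil$. For small $c$, we have $2T_1\le\gamma^{-2}/2$ and $u_t,v_t\le1/(200\eta)$ for $t\le2T_1$. For large $\eta_0$, Lemma 7 applies with $\nu=1/2$. It gives $z_t\ge1/(64\eta)$ at some $t\le T_1$.

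In this time range, $z_t\le2$ implies $Az_t/5\le\psi_t\le A\tanh1$. So $z_t$ at least doubles at each step until it exceeds 2, which happens by time $2T_1$. At the first time it exceeds 2, it is at most $0.8A$.

*Persistence.* We claim that from this time on, as long as $v_t\le A/10$,
$$v_t+1\le z_t\le A-v_t-3.\tag{13}$$
This holds at the starting time. Assume it at time $t$, and put $r=z_t-v_t\ge1$. Then $A(1-2e^{-r})\le\psi_t\le Ap(r)$. For large $A$, we get
$$\psi_t-z_t\le A-v_t-\big(r+Ap(-r)\big)\le A-v_t-4.$$
If $r\ge\log(2A)$, then $\psi_t-z_t\ge A-1-z_t\ge v_t+2$. Otherwise,
$$\psi_t-z_t\ge0.26A-v_t-\log(2A)\ge v_t+2.$$
Since $|v_{t+1}-v_t|\le\eta\gamma^2\le\gamma$, this proves (13) at time $t+1$.

During this phase, the increments of $v_t$ lie in $[\eta\gamma^2/3,\eta\gamma^2]$. The phase thus lasts between $\gamma^{-2}/50$ and $\gamma^{-2}/5$ steps, and it ends before $T$. It follows that $v_T\ge A/10-\gamma^3\ge\eta/50$.

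Up to the same negligible errors, half of the inputs have margin $v_t-z_t$, so the loss is at least $(z_t-v_t)/2$. Moreover, $z_t+z_{t+1}=\psi_t\ge0.26A$. Any two consecutive losses in the phase therefore sum to at least $A/40$. The cumulative loss is $\Omega(\eta/\gamma^2)$. □

## D EXTENSION TO SAMPLES WITHOUT SYMMETRY

Notation in this appendix is local, and constants may depend on $L$. Let $\kappa_0=\kappa_L(0)$. Choose unit vectors $\phi_1,\dots,\phi_5\in\mathbb R^5$ with pairwise inner product $\kappa_0$, and put $\bar\phi=\sum_j\phi_j$.

### D.1 An Expanding Logistic Regression Problem

Call a $C^1$ map $Q$ of $\mathbb R^5$ *expanding* if there are a compact set $\mathcal U$, a continuous unit vector field $\tau$ on $\mathcal U$, and an interior point $w_*$ with $\tau(w_*)$ parallel to $\bar\phi$, such that
$$Q(\mathcal U)\subset\operatorname{int}\mathcal U,\qquad\|DQ(w)-2\tau(Q(w))\tau(w)^\top\|<1/20\quad\text{on }\mathcal U.\tag{14}$$
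This is a form of the usual cone condition (Katok & Hasselblatt, 1995). It is preserved by small $C^1$ perturbations on $\mathcal U$, and by conjugation with translations and dilations.

**Lemma 8.** *There are an integer $P$ and finitely many tuples $(j_a,y_a,A_a,o_a)$, with $j_a\le5$, $y_a=\pm1$, $A_a>0$ and $o_a\in\mathbb R$, such that the $P$-th iterate of*
$$\Phi(w)=w+\sum_aA_ay_a\,p\big(-y_a(\langle w,\phi_{j_a}\rangle+o_a)\big)\phi_{j_a}$$
*is expanding.*

*Proof.* *Step 1: a model map.* Identify $\mathbb R^5$ isometrically with $\mathbb C\times\mathbb C\times\mathbb R$ so that $(\mathrm i,0,0)$ is parallel to $\bar\phi$. Let $Q(z,\cdot,\cdot)=(z^2(2-|z|^2),0,0)$. On the unit circle, $Q$ doubles angles and has zero derivative in all normal directions. It is therefore expanding on a thin tube around that circle, with $\tau=(\mathrm iz/|z|,0,0)$ and $w_*=(1,0,0)$.

*Step 2: elementary maps.* Call $w\mapsto w-\psi(\langle w,\phi_j\rangle)\phi_j$ *elementary* if $\psi$ is $C^1$ and nondecreasing. Let $\mathcal G$ be the closure of the finite compositions of elementary maps under $C^1$ convergence on compact sets. It is closed under composition.

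Write $\Pi_j=\phi_j\phi_j^\top$. The set $\mathcal G$ contains $I-\mu\Pi_j$ for $\mu\ge0$. Composing with the reflection $\mu=2$ gives all real $\mu$. For $i\ne j$,
$$[\Pi_i,\Pi_j]=\kappa_0(\phi_i\phi_j^\top-\phi_j\phi_i^\top),\qquad[\Pi_i,\phi_i\phi_j^\top-\phi_j\phi_i^\top]=\phi_i\phi_j^\top+\phi_j\phi_i^\top-2\kappa_0\Pi_i.$$
Thus the $\Pi_j$ generate the Lie algebra of all matrices, and their exponentials generate all matrices of positive determinant. Using a reflection and taking limits, we see that $\mathcal G$ contains every linear map.

If $\chi$ has a bounded continuous derivative, then $\psi(x)=x-\epsilon\chi(x)$ is nondecreasing for small $\epsilon$. Combining this elementary map with linear maps and taking limits, we can apply any $C^1$ function to the last coordinate while fixing the others.

Each real coordinate of $Q$ is a sum of univariate polynomials of linear forms in $z$. We compute these sums with the register construction of Kidger & Lyons (2020). First clear the last three coordinates. For each summand, copy its linear form into the last coordinate, apply the polynomial, and add the result to the second complex coordinate. Finally, move that coordinate into the first and clear the rest. Hence $Q\in\mathcal G$, and some composition $E_{P-1}\circ\dots\circ E_0$ of elementary maps is expanding.

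*Step 3: a single autonomous map.* Write $E_k(w)=w-\sum_j\psi_{kj}(\langle w,\phi_j\rangle)\phi_j$. Choose $B$ so that $\mathcal U$ and its images under the partial compositions lie in the open ball of radius $B$. Set $s_k=-M2^{-k}$ for $0\le k<P$, and $s_P=s_0$. Prescribe
$$\psi_j\big((1+4\kappa_0)s_k+x\big)=s_k-s_{k+1}+\psi_{kj}(x),\qquad|x|\le B,\quad 0\le k<P.$$
Both $s_k$ and $s_k-s_{k+1}$ increase with $k$, with gaps proportional to $M$. For large $M$, each $\psi_j$ therefore extends to a nondecreasing $C^1$ function with compactly supported derivative.

The map $\Phi_0(w)=w-\sum_j\psi_j(\langle w,\phi_j\rangle)\phi_j$ satisfies
$$\Phi_0(s_k\bar\phi+w)=s_{k+1}\bar\phi+E_k(w)\qquad\text{for }\|w\|\le B.$$
So $\Phi_0^P$ is expanding.

*Step 4: logistic terms.* As $M'\to\infty$, the function $\psi_j(-\infty)+\int\psi_j'(v)\,p(M'(x-v))\,dv$ converges to $\psi_j$ in $C^1$. Approximate the integral by a Riemann sum, whose terms correspond to negative labels. On compact sets, approximate the constant by one logistic term with a distant offset and the appropriate label. Conjugating by the dilation $w\mapsto M'w$ gives the required form. □

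### D.2 Proof of Theorem 4

*The distribution.* Let $\epsilon=C_0\gamma^2$ with $C_0\ge1$, and let $\eta=4/(\kappa_L'(0)\epsilon)$. Take orthonormal vectors $e_1,\dots,e_7$ and $e_a'$, one for each tuple in Lemma 8. The distribution has two kinds of points.

- For each $a$, a *light* point $x_a$ proportional to $e_{j_a}+\epsilon(\zeta_ae_6+e'_a)$ has label $y_a$ and weight $A_a/\eta$.
- Two *heavy* points $(x_1,y_1)=(e_6,+1)$ and $(x_2,y_2)=(e_7,-1)$ share the remaining weight equally.

All estimates below are uniform under perturbations of the inputs and weights by $\gamma^4\le\epsilon^2$. The coordinates $e_6,e_7,e'_a$ show that $\lambda_{\min}(G)\ge c\epsilon^2$. Lemma 1 gives $\lambda_{\min}(K)\ge c\epsilon$, so the margin is at least $\gamma$ for large $C_0$. We take $\delta=\gamma/3$ and $\Gamma=\gamma^{-5}$, so that (2) holds.

The first kernel step gives
$$F_{1,a}=\zeta_a+\tfrac12\sum_bA_by_b\langle\phi_{j_a},\phi_{j_b}\rangle+\mathcal O(\epsilon).$$
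Choose the constants $\zeta_a$ so that $F_{1,a}=\langle w_*,\phi_{j_a}\rangle+o_a+\mathcal O(\epsilon)$. After the same step, both heavy points have margin $\eta(1-\kappa_0)/4+\mathcal O(1)$.

*Fast and slow variables.* Consider any copy on $\mathcal E$, or kernel GD itself. Given a starting point $w_1=w_*+\mathcal O(\epsilon)$, define for $t\ge1$
$$w_{t+1}=w_t+\sum_aA_ay_ap(-y_af_{t,a})\phi_{j_a},\qquad r_{t,a}=f_{t,a}-\langle w_t,\phi_{j_a}\rangle-o_a,$$
and put $r_{t,i}=\epsilon f_{t,i}$ for the heavy points. Then $w_{t+1}$ is obtained from $w_t$ by the map $\Phi$ with offsets $o_a+r_{t,a}$.

For light points, $\eta\pi_bK_{ab}=A_b\langle\phi_{j_a},\phi_{j_b}\rangle+\mathcal O(\epsilon)$. Consider the convex region where both heavy margins exceed $\eta(1-\kappa_0)/8$. There the heavy coefficients $\alpha_1,\alpha_2$ and their derivatives are exponentially small in $1/\epsilon$. Consequently,
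$$r_{t+1}=r_t+\epsilon\,\Theta(w_t,r_t)+\tilde\xi_t,\tag{15}$$
where $\Theta$ and its derivative are bounded on this region. Here $\tilde\xi_t$ is $\xi_t$ with its heavy coordinates multiplied by $\epsilon$.

Let $T=\lfloor c_1/\epsilon\rfloor\le\gamma^{-2}$, with $c_1$ small. By (15) and induction, the trajectory stays in this region up to time $T$, and the light coordinates of $r_t$ are $\mathcal O(c_1)$. By (14), $w_{1+kP}\in\mathcal U$ whenever $1+kP\le T$.

On this region, $\Psi$ has a bounded Lipschitz constant. Every copy is therefore within $m^{-1/4}$ of $F_t$ for $t\le t_0=\lfloor c_2\log m\rfloor$, where $c_2\le1/30$ is small. Lemma 5 applies at these times.

*Initial separation.* Suppose two copies with $s-s'\ge\Gamma^{-4}m^{-1/2}$ both have $\mathrm{Err}_T\le c_3$. Let $\Delta$ denote differences between them. By Lemma 5 at time zero, the light coordinates of $\Delta f_1$ equal $(s-s')(\eta\kappa_0/4+\mathcal O(1))$, and the heavy coordinates are $\mathcal O(\eta(s-s'))$.

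Start the variable $w$ of copy $s'$ at $w_*$, and that of copy $s$ at
$$w_*+(s-s')\frac{\eta\kappa_0}{4(1+4\kappa_0)}\,\bar\phi.$$
Put $b_k=|\langle\tau(w^{s'}_{1+kP}),\Delta w_{1+kP}\rangle|$. Then $b_0=\|\Delta w_1\|\asymp(s-s')/\epsilon$ and $\Delta r_1=\mathcal O(\epsilon b_0)$.

*Growth.* We prove by induction that, at time $1+kP$,
$$b_k\ge(3/2)^kb_0,\qquad\|\Delta w\|\le2b_k,\qquad\|\Delta r\|\le\sqrt\epsilon\,b_k.\tag{16}$$
Assume (16) at index $k$. During the next $P$ steps, $\Delta\xi_t=\mathcal O(\epsilon b_k)$. For $t\le t_0$, this follows from Lemma 5, because $\alpha(F_t)=\mathcal O(1)$ for $t\ge1$. For $t>t_0$, it follows from Lemma 4, because $(3/2)^k$ is then at least a fixed positive power of $m$.

By (15), throughout these steps
$$\Delta w=\mathcal O(b_k),\qquad\|\Delta r\|\le(\sqrt\epsilon+\mathcal O(\epsilon))\,b_k.$$
We may assume that every $j\le5$ occurs among the $j_a$, since adding terms with tiny $A_a$ preserves (14). The definition of $r$ then gives $\|\Delta w\|\le C(\|\Delta f\|_\infty+\|\Delta r\|)$. Tracking and (16) therefore imply $b_k=\mathcal O(c_3)$.

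By Taylor's theorem,
$$\Delta w_{1+(k+1)P}=D\Phi^P(w^{s'}_{1+kP})\,\Delta w_{1+kP}+\mathcal O(c_1+c_3+\sqrt\epsilon)\,b_k.$$
Choose $c_1$, $c_3$ and $\gamma_0$ small. By (14) and the continuity of $\tau$, this vector is within $b_k/5$ of $\pm2b_k\,\tau(w^{s'}_{1+(k+1)P})$. Hence $b_{k+1}\ge9b_k/5$, and (16) holds at index $k+1$.

Take $k=\lfloor(T-1)/P\rfloor\asymp\gamma^{-2}$. If $\log m\le c/\gamma^2$ with $c$ small, then (16) contradicts $b_k=\mathcal O(c_3)$. Lemma 6 now gives $\mathbb P(\mathrm{Err}_T\le c_3)\le\gamma$.

Finally, take at least $\gamma^{-9}$ i.i.d. observations from $\mathcal D$. By Hoeffding's inequality, all empirical weights are within $\gamma^4$ of their means, except with probability at most $2Ne^{-2/\gamma}\le\gamma$. This proves the last statement. □
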